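\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\dual}[1]{\langle #1\rangle}

\title{HNAG$^{++}$: A Short Proof of the Asymptotic Rate\\
for Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xu proved that the accelerated gradient method HNAG$^{++}$ has
asymptotic rate $(1+2\sqrt{2/\kappa})^{-1}$ on smooth strongly convex functions
that are locally asymptotically symmetric at the minimizer, where $\kappa$ is
the condition number. Their proof uses a separate global convergence theorem and
a sequence of partially shifted energies. We give a short proof with one fixed
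Lyapunov function: the maximum of a fully shifted energy and a multiple of the
squared distance to the minimizer. A single contraction inequality yields both
global convergence and the asymptotic rate. Under the same hypotheses, it gives
the slightly better rate $(1+\sqrt{2/\kappa})^{-2}$, which is sharp.
\end{abstract}

\section{Introduction}
Let $0<\mu\le L$, and let $\mathcal S_{\mu,L}$ denote the set of $\mu$-strongly
convex functions on $\mathbb R^d$ whose gradient is $L$-Lipschitz. This note
concerns the problem
\[
\min_{x\in\mathbb R^d}f(x),\qquad f\in\mathcal S_{\mu,L},
\]
whose solution is denoted by $x^\star$. Put $\kappa=L/\mu$ and $\rho=1/\kappa$.
A nonnegative error sequence $\{E_k\}$ has \emph{asymptotic rate} $r$, in the
$R$-linear sense, when $\limsup_{k\to\infty}E_k^{1/k}\le r$. All rates below
refer to quantities that scale like squared distances.

\subsection{Related Work}
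To leading order, the classical guarantee for Nesterov's method is
$1-1/\sqrt\kappa$~\cite{Nesterov}, and Triple Momentum (TM) improves it to
$1-2/\sqrt\kappa$~\cite{TM}. For $f\in\mathcal C^2$, Van Scoy and
Lessard~\cite{C2M} reach the asymptotic rate $1-2\sqrt{2/\kappa}$ by proving
global convergence of their method and then linearizing at $x^\star$. Rates of
this kind concern each fixed $f$. For rates that are uniform over
$\mathcal S_{\mu,L}$, see~\cite{PT}.

Chen and Xu~\cite[Theorem~5.2]{ChenXu} obtain the same leading rate for
HNAG$^{++}$, a version of the Hessian-driven Nesterov Accelerated Gradient (HNAG)
method~\cite{HNAG}. They assume only local asymptotic symmetry (LAS), under which
$\nabla^2f(x^\star)$ need not exist and linearization is unavailable. Theirs is
the only proof of this theorem that we know. It first establishes the global rate
$1-\sqrt{2/\kappa}$ (see also~\cite{ChenLuo,PPR}) with an unshifted energy. It
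then repeats the analysis with a partial shift $\hat\mu\le\mu$, estimates the
error caused by changing $\hat\mu$, and tunes a sequence $\mu_k\uparrow\mu$ to the
decay of the asymmetry.

The ingredients of our proof have known sources. The fully shifted energy is of
the type introduced by Cyrus, Hu, Van Scoy, and Lessard~\cite{RMM}. Its one-step
estimate follows the calculation of Zhou, So, and
Cheng~\cite[Lemma~1 and Theorem~1]{ZSC}. The observation that Bregman symmetry
doubles the coercivity for HNAG$^{++}$ is due to Chen and
Xu~\cite[Proposition~5.1]{ChenXu}. Taking the maximum of two Lyapunov functions
is a standard device of small-gain theory~\cite{JMW}.

\subsection{Approach and Contribution}
What we add is a bound on $\|x_k-x^\star\|$, obtained from the triangle
inequality, and its coupling to the fully shifted energy. This has two
consequences.

\begin{enumerate}
\item \textbf{A proof with one Lyapunov function.}
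Two short lemmas replace the chain formed by Lemmas~2.1, 2.2, 5.1--5.4 and
Theorem~5.1 of~\cite{ChenXu}. No partial shifts, tuned sequences, or separate
global analysis are needed. The only quoted result is the co-coercivity
inequality~\eqref{eq:coco}.

\item \textbf{The sharp rate, for both iterates.}
Theorem~\ref{thm:main} gives the exact worst-case asymptotic rate on the LAS
class, and it also covers $x_k$ and $f(x_k)$. Corollary~\ref{cor:CX} recovers the
full statement of~\cite[Theorem~5.2]{ChenXu}, including its product bound.
\end{enumerate}

The two rates, listed in Table~\ref{tab:rates}, agree to leading order.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llc@{}}
\toprule
Reference & Quantities controlled & Asymptotic rate\\
\midrule
\cite[Theorem~5.2]{ChenXu} & shifted energies, $\|y_k-x^\star\|^2$
 & $(1+2\alpha)^{-1}$\\
Section~\ref{sec:main} & the same, $\|x_k-x^\star\|^2$, $f(x_k)-f(x^\star)$
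 & $(1+\alpha)^{-2}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for HNAG$^{++}$ under LAS, with $\alpha=\sqrt{2/\kappa}$.}
\label{tab:rates}
\end{table}

\subsection{Preliminaries}
For a differentiable function $\phi$ on $\mathbb R^d$, write
$D_\phi(u,x):=\phi(u)-\phi(x)-\dual{\nabla\phi(x),u-x}$. If
$0\le D_\phi(u,x)\le\frac\ell2\|u-x\|^2$ for all $u,x$, then
\cite[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq:coco}
\tfrac12\|\nabla\phi(u)-\nabla\phi(x)\|^2\le\ell\,D_\phi(u,x)
\qquad\text{for all }u,x.
\end{equation}
This includes the case $\ell=0$, in which $\phi$ is affine. For
$f\in\mathcal S_{\mu,L}$ and $0\le\hat\mu\le\mu$, it applies with $\ell=L-\hat\mu$
to the shifted function
\[
f_{-\hat\mu}(x):=f(x)-\frac{\hat\mu}2\|x-x^\star\|^2 .
\]

Following~\cite{ChenXu}, define the Bregman asymmetry and its modulus by
\[
\Delta_f(x,x^\star):=D_f(x^\star,x)-D_f(x,x^\star),\qquad
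\omega(R):=\sup_{0<\|x-x^\star\|\le R}\frac{|\Delta_f(x,x^\star)|}{D_f(x,x^\star)},
\]
with $\omega(0):=0$. The class $\mathcal S^{\rm LAS}_{\mu,L}(x^\star)$ consists of
those $f\in\mathcal S_{\mu,L}$ for which $\omega(R)\to0$ as $R\to0^+$.

\subsection{Main idea}
The fully shifted energy $V$ contracts at the desired rate up to the asymmetry,
which is $o(\|x-x^\star\|^2)$ under LAS. The difficulty is that $V$ does not
control $\|x-x^\star\|^2$. We therefore compare $V$ with a small multiple $X$ of
this squared distance. If $X\le V$ at the new iterate, the asymmetry is $o(V)$ and
is harmless. Otherwise it suffices to estimate $X$, which the $x$-update does
directly. In both cases $\max\{V,X\}$ contracts.

\section{HNAG$^{++}$: Method and Convergence}\label{sec:main}
Throughout this section $f\in\mathcal S_{\mu,L}$. The LAS condition is assumed
only where stated.

\subsection{Algorithm}
Given arbitrary $x_0,y_0\in\mathbb R^d$, HNAG$^{++}$ takes $\alpha=\sqrt{2\rho}$
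and iterates
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{k+1}-x_k&=\alpha(y_k-x_{k+1})-\tfrac1L\nabla f(x_k),\\
y_{k+1}-y_k&=\alpha(x_{k+1}-y_{k+1})-\tfrac\alpha\mu\nabla f(x_{k+1}).
\end{aligned}
\end{equation}
This is Algorithm~3 of~\cite{ChenXu}, which stores $v_{k+1}=\alpha y_k$.

Replacing $f$ by $(f(x^\star+\cdot)-f(x^\star))/L$ translates the iterates and
preserves $\kappa$, $\alpha$, and $\omega$. We may therefore assume
\[
x^\star=0,\qquad f(0)=0,\qquad L=1,\qquad \mu=\rho=\alpha^2/2 .
\]
Put $h:=f_{-\mu}$, so that $h$ is convex with $h(0)=0$, $\nabla h(0)=0$, and
$h\ge0$. With
\[
g_k:=\nabla h(x_k),\qquad x^+:=x-\nabla f(x)=(1-\rho)x-\nabla h(x),
\]
the scheme reads
\begin{subequations}
\begin{align}
(1+\alpha)x_{k+1}&=x_k^++\alpha y_k,\label{eq:x}\\
(1+\alpha)y_{k+1}&=y_k-\tfrac\alpha\rho\,g_{k+1}.\label{eq:y}
\end{align}
\end{subequations}
We also set $\gamma:=\alpha+\rho$, so that $1+2\gamma=(1+\alpha)^2$.

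\subsection{Strong Lyapunov Property}
Let $P(x):=(1-\rho)h(x)-\frac12\|\nabla h(x)\|^2$. Expanding the square in
\eqref{eq:coco}, with $\phi=h$ and $\ell=1-\rho$, gives
\begin{equation}\label{eq:P}
P(x)-P(u)\le\dual{\nabla h(x),\,x^+-u^+}.
\end{equation}
Setting each of the two points to zero in turn shows that
\begin{equation}\label{eq:P0}
0\le P(x)\le\dual{\nabla h(x),x^+}.
\end{equation}
Our Lyapunov function is
\[
M:=\max\{V,X\},\qquad\text{where}\quad
V:=P(x)+\frac\rho2\|y\|^2,\quad X:=\frac{\rho^2}4\|x\|^2 .
\]
The dissipation of $V$ will be
\[
S:=\dual{\nabla h(x),x}+\rho\|y\|^2 .
\]
A subscript $k$ denotes evaluation at $(x_k,y_k)$. We need a lower bound on $S$
only where $V$ attains the maximum.

\begin{lemma}\label{lem:strong}
At every point $(x,y)$ with $X\le V$,
\[
S\ge c_L(x)\,V,\qquad
c_L(x):=\max\bigl\{1,\;2-(1+2\kappa)\,\omega(\|x\|)\bigr\}\in[1,2].
\]
\end{lemma}

\begin{proof}
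Let $\mathcal E:=h(x)+\frac\rho2\|y\|^2$, so that $X\le V\le\mathcal E$. Convexity
gives $\dual{\nabla h(x),x}\ge h(x)$, and hence $S\ge\mathcal E$. Next,
\[
S-2\mathcal E=\dual{\nabla h(x),x}-2h(x)=\dual{\nabla f(x),x}-2f(x)
=\Delta_f(x,0)\ge-\omega(\|x\|)f(x),
\]
and $f(x)=h(x)+2\kappa X\le(1+2\kappa)\mathcal E$. Together these bounds give
$S\ge c_L(x)\mathcal E\ge c_L(x)V$.
\end{proof}

\subsection{Asymptotic Convergence Analysis}
Each of $V$ and $X$ obeys a one-step estimate.

\begin{lemma}\label{lem:step}
For all $k\ge0$,
\begin{align}
V_{k+1}+\gamma S_{k+1}&\le V_k,\label{eq:V}\\
(1+2\gamma)X_{k+1}&\le(1-\rho)X_k+\rho V_k.\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
\textbf{The energy.}
By \eqref{eq:x}, $x_{k+1}^+-x_k^+=\alpha y_k-g_{k+1}-\gamma x_{k+1}$. Thus
\eqref{eq:P} gives
\[
P(x_{k+1})+\gamma\dual{g_{k+1},x_{k+1}}
\le P(x_k)+\alpha\dual{g_{k+1},y_k}-\|g_{k+1}\|^2 .
\]
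Squaring \eqref{eq:y}, multiplying by $\rho/2$, and using $\alpha^2=2\rho$ gives
\[
(1+2\gamma)\frac\rho2\|y_{k+1}\|^2
=\frac\rho2\|y_k\|^2-\alpha\dual{g_{k+1},y_k}+\|g_{k+1}\|^2 .
\]
The sum of these two relations is \eqref{eq:V}.

\medskip\noindent
\textbf{The distance.}
We have $(1-\rho)x_k=x_k^++g_k$, and $\dual{g_k,x_k^+}\ge0$ by \eqref{eq:P0}. Hence
$\|x_k^+\|\le(1-\rho)\|x_k\|$, and \eqref{eq:x} gives
\begin{equation}\label{eq:triangle}
(1+\alpha)\|x_{k+1}\|\le(1-\rho)\|x_k\|+\rho\cdot\tfrac\alpha\rho\|y_k\| .
\end{equation}
By convexity of $t\mapsto t^2$,
\[
(1+2\gamma)\|x_{k+1}\|^2\le(1-\rho)\|x_k\|^2+2\|y_k\|^2 .
\]
Multiply by $\rho^2/4$ and use $\frac\rho2\|y_k\|^2\le V_k$ to obtain \eqref{eq:X}.
\end{proof}

\begin{theorem}[Asymptotic rate $(1+\sqrt{2/\kappa})^{-2}$]\label{thm:main}
For every $f\in\mathcal S_{\mu,L}$, the iterates \eqref{eq:scheme} satisfy
\begin{equation}\label{eq:M}
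\bigl(1+c_L(x_{k+1})\,\gamma\bigr)M_{k+1}\le M_k,\qquad k\ge0 .
\end{equation}
If $f\in\mathcal S^{\rm LAS}_{\mu,L}(x^\star)$, then $c_L(x_k)\to2$, and each of
$M_k$, $\|x_k-x^\star\|^2$, $\|y_k-x^\star\|^2$, and $f(x_k)-f(x^\star)$ has
asymptotic rate $(1+\sqrt{2/\kappa})^{-2}$.
\end{theorem}

\begin{proof}
The right-hand sides of \eqref{eq:V} and \eqref{eq:X} are at most $M_k$. If
$M_{k+1}=V_{k+1}$, then \eqref{eq:M} follows from \eqref{eq:V} and
Lemma~\ref{lem:strong}. If $M_{k+1}=X_{k+1}$, it follows from \eqref{eq:X} and
$c_L\le2$.

Since $c_L\ge1$, we get $X_k\le M_k\le(1+\gamma)^{-k}M_0$, so $x_k\to0$. Under LAS
this implies $c_L(x_k)\to2$. Then \eqref{eq:M} gives
\[
\limsup_{k\to\infty}M_k^{1/k}\le(1+2\gamma)^{-1}=(1+\alpha)^{-2}.
\]
Finally, $2f(x_k)\le\|x_k\|^2\le4\kappa^2M_k$ and $\|y_k\|^2\le2\kappa M_k$.
\end{proof}

Chen and Xu phrase their theorem in terms of the partially shifted energies
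\[
\widetilde{\mathcal E}_k(\hat\mu):=D_{f_{-\hat\mu}}(x_k,x^\star)
-\frac1{2L}\|\nabla f_{-\hat\mu}(x_k)\|^2+\frac\mu2\|y_k-x^\star\|^2 .
\]
They assert a product bound for some choice of auxiliary sequences. By
Theorem~\ref{thm:main}, it holds for every admissible choice.

\begin{corollary}[The theorem of Chen and Xu]\label{cor:CX}
Let $f\in\mathcal S^{\rm LAS}_{\mu,L}(x^\star)$. Take any integer $K\ge0$ and any
sequences $\delta_k\in[0,1]$ and $b_k\ge0$ with $\delta_k\downarrow0$ and
$b_k\to0$. Put $\mu_k=(1-\delta_k)\mu$, $c_k=2-\sqrt{\delta_k}-b_k$, and
\[
r_k^{-1}=\begin{cases}
1+\alpha,&k<K,\\
1+c_k\alpha-(\delta_k-\delta_{k+1})\alpha^2,&k\ge K,
\end{cases}
\]
and suppose that every $r_k^{-1}$ is positive. Then there is $C>0$ such that
\[
\frac\mu2\|y_{k+1}-x^\star\|^2\le\widetilde{\mathcal E}_{k+1}(\mu_{k+1})
\le C\prod_{i=0}^kr_i,\qquad k\ge0 .
\]
Moreover, $\widetilde{\mathcal E}_k(\mu_k)$ and $\|y_k-x^\star\|^2$ have asymptotic
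rate $(1+\alpha)^{-2}<(1+2\sqrt{2/\kappa})^{-1}$.
\end{corollary}

\begin{proof}
The normalization only divides the energies and shifts by $L$. Applying
\eqref{eq:coco} to $f_{-\mu_k}$ gives the first inequality in
\[
\frac\rho2\|y_k\|^2\le\widetilde{\mathcal E}_k(\mu_k)
\le f(x_k)+\frac\rho2\|y_k\|^2\le(2\kappa^2+1)M_k ,
\]
so the rates follow from Theorem~\ref{thm:main}. Since
$r_k\to(1+2\alpha)^{-1}>(1+2\gamma)^{-1}$, inequality \eqref{eq:M} gives
$M_{k+1}\le r_kM_k$ for all large $k$. The sequence $M_{k+1}/\prod_{i=0}^kr_i$ is
thus eventually nonincreasing, and so it is bounded.
\end{proof}

In \cite[Theorem~5.2]{ChenXu}, $K$ is the first index at which
$\omega_k:=\omega\bigl(C_1(1+\alpha)^{-(k+1)/2}\bigr)\le1/8$, where $C_1$ is a
constant determined by the initial data. This index is finite by LAS, and the
choice $\delta_k=b_k=0$ already proves the existence statement. The sequences
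constructed there are covered as well. They are $(\delta_k,b_k)=(1,0)$ for $k<K$ and
$(\delta_k,b_k)=(\omega_k^{2/3},\,\omega_k^{1/3}-\omega_k^{2/3})$ for $k\ge K$. In
the latter range $c_k\ge1$ and $(\delta_k-\delta_{k+1})\alpha^2\le1/2$, so
$r_k^{-1}>0$.

The proof is now complete. We close with three complements.

\begin{remark}[Sharpness]
The function $f(x)=\frac\mu2\|x\|^2$ lies in $\mathcal S^{\rm LAS}_{\mu,L}(0)$ and
has $g_k=0$. By \eqref{eq:y}, $\|y_k\|^2=(1+\alpha)^{-2k}\|y_0\|^2$. Hence the rate
in Theorem~\ref{thm:main} cannot be lowered for any $\kappa\ge1$.
\end{remark}

\begin{remark}[Onset of the fast regime]
The weight in $X$ was chosen to give the sharp rate. With it, $c_L$ is near $2$
only when $\omega\ll1/\kappa$, whereas the proof in~\cite{ChenXu} loses
$O(\omega^{1/3})$ in coercivity, independently of $\kappa$. A different weight
recovers this feature. Fix $0<\theta\le1/2$, and put
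$X^\theta:=\theta^2\frac\rho2\|x\|^2$ and $M^\theta:=\max\{V,X^\theta\}$. Since
$\theta(1-\theta)\alpha^2\le\rho$, inequality \eqref{eq:triangle} gives
\[
X^\theta_{k+1}\le\Bigl(\frac{1-\rho+\theta\alpha}{1+\alpha}\Bigr)^2M^\theta_k
\le\frac{M_k^\theta}{(1+(1-\theta)\alpha)^2}.
\]
Lemma~\ref{lem:strong} holds for $X^\theta$ with $\theta^{-2}$ in place of
$2\kappa$. The same two cases then give
\[
\bigl(1+(2-2\theta)\alpha\bigr)M^\theta_{k+1}\le M^\theta_k
\qquad\text{whenever }\omega(\|x_{k+1}\|)\le\theta^3 .
\]
\end{remark}

\begin{remark}[HNAG$^+$]
The companion result \cite[Theorem~4.1]{ChenXu} also follows from \eqref{eq:P}, by
what is essentially the known analysis of TM~\cite{RMM,ZSC}. For $\kappa>1$,
HNAG$^+$ takes $\alpha=1/(\sqrt\kappa-1)$, keeps \eqref{eq:y}, and replaces
\eqref{eq:x} by $(1+2\alpha)x_{k+1}=x_k^++2\alpha y_k$. With $q:=(1+\alpha)^2$, we
have $\alpha^2=\rho q$ and $1+2\alpha=(1-\rho)q$, so
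$q(x_{k+1}^++g_{k+1})=x_k^++2\alpha y_k$. Adding $q-1$ times the upper bound in
\eqref{eq:P0} to \eqref{eq:P}, and then squaring \eqref{eq:y}, we find
\begin{align*}
qP(x_{k+1})-P(x_k)&\le\dual{g_{k+1},qx_{k+1}^+-x_k^+}\\
&=2\alpha\dual{g_{k+1},y_k}-q\|g_{k+1}\|^2
=\rho\|y_k\|^2-q\rho\|y_{k+1}\|^2 .
\end{align*}
The energy of that theorem is
$\widetilde{\mathcal E}^+_k=P(x_k)/(1-\rho)+\rho\|y_k\|^2$. It therefore satisfies
\[
(1+2\alpha)\widetilde{\mathcal E}^+_{k+1}
\le q\bigl(P(x_{k+1})+\rho\|y_{k+1}\|^2\bigr)
\le P(x_k)+\rho\|y_k\|^2\le\widetilde{\mathcal E}^+_k ,
\]
which is the stated contraction by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{remark}

\end{document}
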